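# A folk theorem for price takers in risk-averse hydro-thermal markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk-averse competitive equilibrium has been proposed as a benchmark for separating risk premia from market power in hydro-thermal markets. We study what it predicts over many years when risk markets are incomplete, reservoirs refill annually, and annual shocks are independent and identically distributed. For price takers with nested coherent risk measures, either all equilibrium values lie in one hyperplane, or a folk theorem holds as the discount factor tends to one. For two-stage years with continuous shocks and any positive weight on average value at risk, we show that the second case occurs under local nondegeneracy conditions at a one-year equilibrium. Consider then any interior dispatch that is optimal for some probabilities in the agents' risk sets, with expected profits above their one-year equilibrium values. An exact competitive equilibrium produces this dispatch in all but an exponentially small expected fraction of years. Over a finite undiscounted horizon, terminal payments of at most $\varepsilon$ produce it in all but $O(\log(1/\varepsilon))$ years, with probability at least $1-\varepsilon$. In an example the dispatch is that of a monopolist, and the finite-horizon equilibrium producing it is unique.

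## 1 Introduction

A hydro generator that holds back water may be afraid of a drought, or it may be trying to raise the price. Regulators would like to know which. Philpott, Ferris and Wets [16] proposed comparing observed prices with those of a competitive equilibrium of risk-averse agents. Following Ralph and Smeers [17], they showed that complete risk markets support a risk-averse social plan, and Ferris and Philpott [7] proved the converse.

Real risk markets are incomplete. Abada et al. [1] and Gérard et al. [9] study the multiplicity of equilibria that can then arise in two-stage models. We know of no description of the outcomes that are possible when such a market runs for many years.

The answer might seem obvious when reservoirs refill every year. Nothing physical links one year to the next, and a price taker cannot be rewarded or punished for its actions. Each year should therefore be an equilibrium of the one-year market. For expected-profit maximizers this is correct, and it underlies the anti-folk theorems for large markets [10, 15].

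The argument fails under risk aversion. An agent values water with probabilities that emphasize the scenarios in which its current and future profits are low. If dry years are followed by low prices, it fears dry years and stores more. Future prices thus steer its releases although it has no influence on them. We prove three results about this effect.

1. Unless all equilibrium values lie in one hyperplane, a folk theorem holds for patient agents with coherent risk measures. We give a necessary condition and a nearly matching sufficient condition for an outcome to persist (Theorem 8).
2. The folk theorem applies to nondegenerate two-stage markets with continuous shocks under the mean and average-value-at-risk measure of [16]. The weight on the tail can be arbitrarily small, and the one-year equilibrium can be unique (Theorem 13).
3. In the same markets with a long finite horizon and no discounting, arbitrarily small terminal payments have the same effect (Theorem 14).

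Price takers can therefore reproduce a monopolist's prices, releases and profits for an exponentially long time, even when their risk measure is known and they hold no contracts.

We borrow several tools from repeated games. Promised values are due to Abreu, Pearce and Stacchetti [2], their description by half-spaces to Fudenberg and Levine [8], and the steering argument to Blackwell [3]. The equilibria resemble those of Green and Porter [11], and Conlon [4] showed that very small losses can sustain cooperation in finitely repeated games. In those games a player's action affects future play, whereas here it does not. That an agent without exposure may act on any of its priors is familiar from asset pricing under ambiguity [5, 14].

Two ingredients appear to be new. First, average value at risk allows first-order changes in dispatch at second-order cost. Second, the risk premium can be adjusted to stabilize promised values while the dispatch stays fixed.

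Section 2 defines the model and section 3 gives an example. Section 4 proves the folk theorem, and section 5 verifies its hypothesis for average value at risk. Section 6 applies the results to our example and to that of [16]. The appendix gives a weaker result for reservoirs that do not refill.

## 2 Multi-year equilibrium

The inflows and other shocks of one year form a random vector $\omega$ with law $\mathbb P$, possibly revealed over several stages. Shocks in different years are independent with this law. Reservoirs start every year at the same levels, and any contracts expire within the year.

Thermal plants and consumers who trade no contracts react only to the current price, whatever their attitude to risk [16, section 3]. We call them *passive*, and reserve the word *agent* for the other participants $a=1,\dots,N$.

An *outcome* $z$ is a price process for one year together with feasible plans that clear all markets and are optimal for the passive participants. It gives agent $a$ a random annual profit $r_a(z)$. Let $K_a(z)$ be the set of profits that $a$ could obtain from feasible plans at the same prices.

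Agent $a$ has a coherent risk measure with risk set $\mathcal D_a$, and values a profit $X$ at
$$F_a(X)=\min_{\mu\in\mathcal D_a}\mathbb E[\mu X].$$
A minimizer is called a *worst case* for $X$.

**Assumption 1** *Each $\mathcal D_a$ is a convex, weakly compact set of probability densities in $L^1(\mathbb P)$ that contains $1$. All members of the sets $K_a(z)$ are bounded in absolute value by one constant $B$. Every convex combination of members of $K_a(z)$ is dominated by a member of $K_a(z)$.*

This assumption is in force throughout. It covers the convex scenario-tree models of [16] when profits are bounded and the risk sets contain the true law. Vector inequalities are componentwise, $|\cdot|$ is the Euclidean norm, and all functions are measurable.

A node $n$ is a history of annual shocks, and $n+=(n,\omega)$ is its random successor. The history after $t$ years is $n_t$. Risk measures are nested from year to year with discount factor $\beta\in(0,1)$. Since actions in one year do not constrain later years, dynamic programming puts the risked equilibrium of [16, Definition 6], imposed at every node, in the following form.

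**Definition 2** *An equilibrium assigns an outcome $z(n)$ and a vector $V(n)\in\mathbb R^N$ to every node, with $V$ bounded, so that for all $a$ and $n$*
$$V_a(n)=F_a\big(r_a(z(n))+\beta V_a(n+)\big)=\max_{r\in K_a(z(n))}F_a\big(r+\beta V_a(n+)\big).\tag{1}$$
*Its value is $(1-\beta)V(n_0)$.*

Prices depend only on exogenous shocks, so nobody monitors or responds to an agent's actions.

For a $T$-year market we take $\beta=1$, impose (1) before the horizon, and let $V(n_T)$ be a given terminal payment. A *one-year equilibrium* has $T=1$ and no terminal payment.

**Lemma 3** *Let $y$ be a bounded random variable. Then $r_a(z)$ maximizes $F_a(r+y)$ over $K_a(z)$ if and only if it maximizes $\mathbb E[\mu r]$ for some worst case $\mu$ for $r_a(z)+y$.*

**Proof.** Write $r_a=r_a(z)$. Given such a $\mu$,
$$F_a(r+y)\le \mathbb E[\mu(r+y)]\le\mathbb E[\mu(r_a+y)]=F_a(r_a+y).$$
Conversely, $\mathbb E[\mu(r+y)]$ is linear and weakly continuous on the compact set $\mathcal D_a$, and concave-like in $r$. Fan's minimax theorem [6] therefore gives $\mu\in\mathcal D_a$ with
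$$\sup_r\mathbb E[\mu(r+y)]=\sup_rF_a(r+y)=F_a(r_a+y)\le\mathbb E[\mu(r_a+y)].$$
Equality must hold throughout. ∎

**Definition 4** *An outcome $z$ is*

- *supported if each $r_a(z)$ maximizes $\mathbb E[\mu_ar]$ over $K_a(z)$ for some $\mu_a\in\mathcal D_a$;*
- *firmly supported if, in addition, each $\mu_a$ can be chosen to be a worst case for some bounded $e_a$ with $F_a(e_a)=0<\mathbb E[e_a]$;*
- *sustainable if there are $C,\kappa>0$ such that, for every $\beta$ close enough to one, some equilibrium satisfies*
$$\mathbb P\big(z(n_t)\ne z\big)\le Ce^{-\kappa/(1-\beta)}\quad\text{for all }t.\tag{2}$$

Support is much weaker than equilibrium, because $\mu_a$ need not be a worst case for the agent's profit. By Lemma 3 it amounts to $\max_{r\in K_a(z)}F_a(r-r_a(z))=0$, which is one convex program per agent.

## 3 A two-stage hydro-thermal problem

Written for profits, the risk measure used in the examples of [16] is
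$$F(X)=(1-\lambda)\mathbb E[X]+\frac{\lambda}{\alpha}\min\{\mathbb E[\zeta X]:0\le\zeta\le1,\ \mathbb E[\zeta]=\alpha\},\qquad \lambda,\alpha\in(0,1).\tag{3}$$
For an event $S$ of probability $\alpha$, put $\mu_S=1-\lambda+(\lambda/\alpha)\mathbf 1_S$. This is a worst case for $X$ whenever $\sup_SX\le\inf_{S^c}X$.

**Example 1** One hydro agent, standing for any number of identical small firms, uses (3) with $\lambda=0.5$ and $\alpha=0.1$. It starts the year with 100 units of water, stores $x\in[0,100]$, and sells the rest. Residual demand sets the first-stage price at $160-(100-x)=60+x$.

In the second stage it receives an inflow $\omega_1$ and sells all its water at a price $\omega_2$ set by thermal fuel cost. These are independent and uniform on $[0,100]$ and $[20,180]$. Its profit is
$$r(x)=(60+x)(100-x)+\omega_2(x+\omega_1).$$

**Competition.** Given a bounded continuation value $y$, let $\Phi(x)=F(\omega_2(x+\omega_1)+y)$ on $[0,100]$. Storage $x$ is optimal at the price $60+x$ exactly when this price is a supergradient of $\Phi$ at $x$. Equivalently, $x$ maximizes the strictly concave function $\Phi(x)-\frac12(60+x)^2$. By backward induction, every $T$-year market has exactly one equilibrium, whatever the bounded terminal payment.

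As $\mu$ ranges over the risk set, $\mathbb E[\mu\omega_2]$ ranges over $[64,136]$. The supported outcomes are thus those with $x\in[4,76]$. The worst case $\mu^0$ at the one-year equilibrium $x^0$ is nonincreasing in $\omega_2$, so
$$60+x^0=\mathbb E[\mu^0\omega_2]\le100.$$
Without terminal payments this price is charged in every year of every finite horizon.

**Monopoly.** Expected profit is $(60+x)(100-x)+100(x+50)$. A risk-neutral monopolist therefore stores $x=70$ and charges 130.

## 4 Long-run outcomes with coherent risk measures

Future prices act on an agent like a random liability. We consider liabilities under which every agent chooses its part of an outcome and breaks even.

**Definition 5** *A bounded random vector $f$ is a payout for $z$ if, for every $a$,*
$$F_a(r_a(z)-f_a)=\max_{r\in K_a(z)}F_a(r-f_a)=0.$$
*For a unit vector $\ell\in\mathbb R^N$ let $k(\ell)=\sup_f\inf_\omega\ell\cdot f(\omega)$, where $f$ ranges over the payouts of all outcomes. Put*
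$$Q=\{v\in\mathbb R^N:\ell\cdot v\le k(\ell)\text{ for all unit }\ell\}.$$

This is the analogue of the limit set in [8]. It depends only on the one-year market.

**Lemma 6** *The set $Q$ is convex and compact, and contains every equilibrium value for every $\beta\in(0,1)$.*

**Proof.** The set is closed and convex. Every payout has $\inf f_a\le B$ and $\sup f_a\ge-B$, so $Q\subseteq[-B,B]^N$.

In an equilibrium, $V(n)-\beta V(n+)$ is a payout for $z(n)$ by (1). With $s=\sup_n\ell\cdot V(n)$, this gives $\ell\cdot V(n)-\beta s\le k(\ell)$. Taking the supremum over $n$ yields $(1-\beta)s\le k(\ell)$. ∎

To construct equilibria we reverse this argument. Fix $v\in\mathbb R^N$, choose an outcome $z(n)$ with a payout $f$ at each node, and define
$$W(n_0)=0,\qquad \beta W(n+)=W(n)-(f-v).\tag{4}$$
Then $V=v/(1-\beta)+W$ satisfies $\beta V(n+)=V(n)-f$, and hence (1). If $W$ stays bounded, we have an equilibrium with value $v$. The next lemma controls $W$. Its last part is a standard drift estimate [12].

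**Lemma 7** *Let $0<\eta\le M$, $\beta\in[\frac12,1]$ and $b=18M^2/\eta$. Suppose $W'=(W-\varphi)/\beta$, where $(1-\beta)|W|\le\eta/2$ and $|\varphi|\le M$.*

*(i) We have $|W'-W|\le3M$.*

*(ii) If $|W|\ge b$ and $W\cdot\varphi\ge\eta|W|$, then $|W'|\le|W|-\eta/4$.*

*(iii) Suppose a process starts at zero and takes such steps, with $W_t\cdot\mathbb E_t[\varphi]\ge\eta|W_t|$, where $\mathbb E_t$ conditions on the past. Then $\mathbb P(|W_t|>s)\le Ce^{-\theta s}$ for all $t$ and $s$, where $C,\theta>0$ depend only on $\eta$ and $M$.*

**Proof.** We have $W'-W=((1-\beta)W-\varphi)/\beta$, which gives (i). For $|W|\ge b$ and $\ell=W/|W|$,
$$|W'|-|W|\le\ell\cdot(W'-W)+\frac{9M^2}{2|W|}\le\frac{\eta/2-\ell\cdot\varphi}{\beta}+\frac\eta4 .$$
This gives (ii). In case (iii) it gives the same decrease in conditional mean.

Take $\theta=\eta/(72M^2)$ and use $e^u\le1+u+u^2$ for $|u|\le1$. Treating $|W_t|\ge b$ and $|W_t|<b$ separately, we get
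$$\mathbb E_t\big[e^{\theta|W_{t+1}|}\big]\le(1-\theta\eta/8)e^{\theta|W_t|}+e^{\theta(b+3M)}.$$
So $\mathbb E[e^{\theta|W_t|}]$ is bounded in $t$, and Markov's inequality gives (iii). ∎

**Theorem 8** *The set $Q$ has an interior point if and only if the equilibrium values, taken over all $\beta\in(0,1)$, do not lie in one hyperplane. In that case the following hold.*

*(a) Each interior point of $Q$ is an equilibrium value for all $\beta$ close enough to one.*

*(b) There is $\kappa>0$ such that, for all $\beta$ close enough to one, every sequence of at most $\kappa/(1-\beta)$ supported outcomes forms the opening years of an equilibrium.*

*(c) If $z$ is firmly supported and $\mathbb E[r(z)]>v$ for some $v\in Q$, then $z$ is sustainable.*

*(d) Conversely, every outcome that occurs in an equilibrium is supported. If $z$ is sustainable, then $\mathbb E[r(z)]\ge v$ for some $v\in Q$.*

**Proof.** The first assertion follows from Lemma 6 and (a).

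Let $Q$ contain the closed ball of radius $3\eta$ about $v$. For each unit $\ell$, some payout has $\ell\cdot(f-v)\ge2\eta$ everywhere. Since $f$ is bounded, the inequality holds with $\eta$ in all nearby directions. By compactness there is a finite family of *correcting* payouts such that every unit $\ell$ satisfies $\ell\cdot(f-v)\ge\eta$ for one of them.

Let $M\ge\eta$ bound $|f-v|$ for these payouts and for the others used below. Put $R=\eta/(2(1-\beta))$, and take $\beta\ge\frac12$ large enough that $R\ge2b$.

Whenever $|W|>R/2$, use in (4) the correcting payout for $\ell=W/|W|$, together with its outcome. By Lemma 7(ii) this reduces $|W|$. When $|W|\le R/2$, any step has length at most $3M\le R/2$. Thus $|W|\le R$ at all nodes, and we obtain an equilibrium however we choose payouts with $|f-v|\le M$ in the inner ball $|W|\le R/2$.

(a) Use any fixed payout in the inner ball.

(b) Every density in $\mathcal D_a$ is a worst case for the zero profit. So Lemma 3 shows that $f=r(z)$ is a payout for any supported $z$, and these payouts are uniformly bounded. Use them for the prescribed outcomes, and afterwards proceed as in (a). This is possible because $W$ cannot leave the inner ball in the first $R/(6M)$ years.

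(c) As $Q$ is the closure of its interior, we may take $v$ to be interior. Reduce $\eta$ and choose $s>0$ so that, for every $a$,
$$\mathbb E[r_a(z)]\ge v_a+\eta,\qquad \mathbb E[r_a(z)-se_a]\le v_a-\eta.$$
In the inner ball use the outcome $z$ with
$$f_a=\begin{cases}r_a(z),&W_a\ge0,\\ r_a(z)-se_a,&W_a<0.\end{cases}\tag{5}$$
In both cases $r_a(z)-f_a$ has value zero and worst case $\mu_a$, so $f$ is a payout by Lemma 3. Also
$$W\cdot\mathbb E[f-v]\ge\eta\sum_a|W_a|\ge\eta|W|.$$
The correcting payouts satisfy $W\cdot\mathbb E[f-v]\ge\eta|W|$ too. Lemma 7(iii) now gives $\mathbb P(z(n_t)\ne z)\le Ce^{-\theta R/2}$, which is (2).

(d) The first claim is Lemma 3. Since $1\in\mathcal D_a$, equation (1) gives $V(n)\le\mathbb E[r(z(n))+\beta V(n+)]$. Iterating and using (2),
$$(1-\beta)V_a(n_0)\le\mathbb E[r_a(z)]+2BCe^{-\kappa/(1-\beta)}.$$
Let $\beta\to1$ and apply Lemma 6. ∎

With one agent a hyperplane is a point. Then either the folk theorem holds, or $V$ is constant in every equilibrium and each year is a one-year equilibrium.

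## 5 Long-run outcomes with average value at risk

We now show that $Q$ has an interior under local conditions on the one-year market. In this section $\mathbb P$ is atomless and agent $a$ uses (3) with parameters $\lambda_a,\alpha_a$.

The year has two stages. Agent $a$ first chooses a vector from a convex subset of $\mathbb R^{d_a}$, which may include storage levels and contract positions. It then sees $\omega$ and acts. At fixed prices, its best profit is assumed concave and Lipschitz in the first-stage decision, uniformly in $\omega$.

An outcome is *interior* if each first-stage decision is an interior point at which this profit is differentiable, and the second-stage actions are optimal. Write $H_a$ for the random gradient. For a reservoir it is the second-stage marginal value of water less the first-stage one. By concavity, the agent's plan maximizes $\mathbb E[\mu r]$ exactly when $\mathbb E[\mu H_a]=0$.

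We use Lyapunov's theorem [13] in the following form. On an atomless space, given an integrable vector $Y$ and $0\le\zeta\le1$, some event $S$ has $\mathbb E[\mathbf 1_SY]=\mathbb E[\zeta Y]$.

It follows that *every supported interior outcome is firmly supported*. Indeed, taking $Y=(1,H_a)$ replaces a supporting density by some $\mu_S$. This is a worst case for $-\mathbf 1_S$, and $F_a(-\mathbf 1_S)<\mathbb E[-\mathbf 1_S]$. Adding a constant to $-\mathbf 1_S$ gives $e_a$.

The next condition says that scenarios at the edge of an agent's tail have different marginal values.

**Definition 9** *A bounded random pair $(X,H)$ in $\mathbb R\times\mathbb R^d$ is rich at level $\alpha$, with constant $\gamma>0$, if there is $q$ with $\mathbb P(X\le q)=\alpha$ such that for all $\delta\in(0,\gamma]$:*

*(i) $\mathbb P(|X-q|\le\delta)\le\delta/\gamma$;*

*(ii) for each unit $p\in\mathbb R^d$ there are events $A^+\subseteq\{q<X\le q+\delta\}$ and $A^-\subseteq\{q-\delta\le X\le q\}$, each of probability at least $\gamma\delta$, with $\inf_{A^+}p\cdot H\ge\sup_{A^-}p\cdot H+\gamma$.*

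**Lemma 10** *Let $\omega$ have a continuous positive density on a compact box, let $X$ be $C^1$, and let $H$ be continuous. Let $\Sigma$ be the level set of $X$ at its $\alpha$-quantile $q$. Suppose that $\nabla X\neq0$ on $\Sigma$, and that the values of $H$ at points of $\Sigma$ interior to the box lie in no affine hyperplane. Then $(X,H)$ is rich.*

**Proof.** Near each point of $\Sigma$, the function $X$ can be used as a coordinate. Finitely many such charts cover $\Sigma$, which gives (i).

Choose $d+1$ interior points of $\Sigma$ with affinely independent values of $H$. There is $c>0$ such that, for every unit $p$, the values of $p\cdot H$ at two of these points differ by at least $3c$. Take charts around the points in which $H$ varies by at most $c$. In each chart, both $\{q<X\le q+\delta\}$ and $\{q-\delta\le X\le q\}$ have probability at least a fixed multiple of $\delta$, for small $\delta$. This gives (ii). ∎

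For a single storage decision, the last hypothesis says only that two scenarios with profit $q$ have different marginal values of water. Exchanging such scenarios across the edge of the tail changes the agent's decision at almost no cost.

**Lemma 11** *Let $F$ be given by (3), and let $(X^0,H^0)$ be rich. Put $S^0=\{X^0\le q\}$ and $\mu^0=\mu_{S^0}$, and suppose $\mathbb E[\mu^0H^0]=0$. For each $L>0$ there are $C,t_0>0$, depending only on $L,\gamma,\lambda,\alpha$, with the following property.*

*If $0<t\le t_0$, $|X-X^0|\le Lt$ and $|H-H^0|\le Lt$, then there are a random variable $y$ and a worst case $\mu$ for $X+y$ such that*
$$\mathbb E[\mu H]=0,\qquad|y|\le Ct,\qquad\big|F(X+y)-\mathbb E[\mu^0X]\big|\le Ct^2 .$$
*We may require either $y\le0$ or $y\ge0$.*

**Proof.** Let $\delta=\alpha Lt/(\lambda\gamma^2)$ and $\delta'=\delta+Lt$, and choose $t_0$ so that $2\delta'\le\gamma$. Let $J=\{|X^0-q|\le\delta\}$. Consider all $\zeta$ with values in $[0,1]$ and mean $\alpha$ that equal $\mathbf 1_{S^0}$ outside $J$. The vectors $\mathbb E[(1-\lambda+\lambda\zeta/\alpha)H]$ form a compact convex set $\Gamma$.

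Given a unit $p$, trim $A^+$ and $A^-$ to probability exactly $\gamma\delta$, and let $S=(S^0\setminus A^-)\cup A^+$. Then
$$p\cdot\mathbb E[\mu_SH]\ge p\cdot\mathbb E[\mu_SH^0]-Lt\ge(\lambda/\alpha)\gamma^2\delta-Lt=0 .$$
So no hyperplane strictly separates $0$ from $\Gamma$, and $0\in\Gamma$. Lyapunov's theorem on $J$ gives an event $S$ of probability $\alpha$ that agrees with $S^0$ outside $J$ and has $\mathbb E[\mu_SH]=0$.

We have $X\le q+\delta'$ on $S$ and $X\ge q-\delta'$ off $S$. According to the sign required, take
$$y=-(X-q+\delta')_+\mathbf 1_S\qquad\text{or}\qquad y=(q+\delta'-X)_+\mathbf 1_{S^c}.$$
In either case $|y|\le2\delta'$ and $\sup_S(X+y)\le\inf_{S^c}(X+y)$. Hence $\mu_S$ is a worst case for $X+y$, and
$$F(X+y)-\mathbb E[\mu^0X]=\mathbb E[(\mu_S-\mu^0)(X-q)]+\mathbb E[\mu_Sy].$$
Both integrands are $O(t)$. They vanish outside $\{|X^0-q|\le2\delta'\}$, an event of probability $O(t)$. ∎

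**Assumption 12** *There is a family of interior outcomes $z(x)$, for $x$ near $x^0\in\mathbb R^D$, with profits $r_a(x)$ and gradients $H_a(x)$, such that $z(x^0)$ is a one-year equilibrium and:*

*(a) $r_a$ and $H_a$ are Lipschitz in $x$, uniformly in $\omega$, and $r_a$ is differentiable at $x^0$;*

*(b) each pair $(r_a(x^0),H_a(x^0))$ is rich at level $\alpha_a$;*

*(c) the matrix $G$ with rows $\mathbb E[\mu_a^0\nabla_xr_a(x^0)]$ has rank $N$, where $\mu^0_a$ is the worst case for $r_a(x^0)$.*

By (b) this worst case is unique, so Lemma 3 gives $\mathbb E[\mu_a^0H_a(x^0)]=0$. Write $v_a^0=F_a(r_a(x^0))$.

Typically $x$ lists the storage decisions, and $G$ measures their effect on profits through prices. For one agent, (c) says that a cartel would gain to first order by leaving the competitive outcome.

For several agents, (c) is generic in the following sense. Suppose the first stage has several trading periods, whose prices are $C^1$ in $x$ with Jacobian $\Pi$ of rank at least $N$. Transfer a fixed output $\Theta_{aj}$ in period $j$ from the passive participants to agent $a$. This preserves the equilibrium, (a) and (b), and changes $G$ to $G+\Theta\Pi$. Some $N\times N$ minor of $\Theta\Pi$ is a nonzero polynomial in $\Theta$, and it is the leading part of the same minor of $G+\Theta\Pi$. So (c) holds for almost every $\Theta$.

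**Theorem 13** *Under Assumption 12, $v^0$ is an interior point of $Q$, so all conclusions of Theorem 8 hold. In particular, every supported interior outcome $z$ with $\mathbb E[r(z)]>v^0$ is sustainable.*

**Proof.** Let $G^+$ be a right inverse of $G$. Given a unit $\ell$ and a small $t>0$, put $x=x^0+tG^+\ell$. Apply Lemma 11 to each pair $(r_a(x),H_a(x))$, choosing the sign of $y_a$ so that $\ell_ay_a\le0$. By Lemma 3, $r_a(x)$ maximizes $F_a(r+y_a)$. Hence
$$f_a=F_a(r_a(x)+y_a)-y_a$$
defines a payout for $z(x)$. Uniformly in $\ell$,
$$F_a(r_a(x)+y_a)=\mathbb E[\mu^0_ar_a(x)]+O(t^2)=v^0_a+t\ell_a+o(t).$$
So there are $t_1,M_1>0$ such that every unit $\ell$ and every $t\in(0,t_1]$ admit a payout with
$$\ell\cdot(f-v^0)\ge t/2,\qquad|f-v^0|\le M_1t.\tag{6}$$
Thus $Q$ contains the ball of radius $t_1/2$ about $v^0$. The last claim follows from Theorem 8(c), since $z$ is firmly supported. ∎

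Inequality (6) holds at all small scales. Promises can therefore be run down geometrically, which lets us dispense with the infinite horizon.

**Theorem 14** *Suppose Assumption 12 holds, and let $z$ be a supported interior outcome with $\mathbb E[r(z)]>v^0$. There is a constant $C'$ with the following property. For every $\varepsilon\in(0,\frac12)$ and every $T$, there are terminal payments with $|V(n_T)|\le\varepsilon$ and an equilibrium of the undiscounted $T$-year market in which, with probability at least $1-\varepsilon$, the outcome is $z$ in all but the last $C'\log(1/\varepsilon)$ years.*

**Proof.** Use (4) with $\beta=1$ and $v=v^0$, and set $V(n_t)=(T-t)v^0+W(n_t)$. Then (1) holds, and the terminal payment is $W(n_T)$.

We first describe a run-down phase. At $W=0$, use the one-year equilibrium with payout $v^0$. At $W\ne0$, take $\ell=W/|W|$ and $t=\min\{t_1,|W|/(2M_1^2)\}$ in (6). The next value $W'$ satisfies
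$$|W'|^2\le|W|^2-t|W|+M_1^2t^2\le|W|^2-t|W|/2,$$
so $|W'|\le|W|-t/4$. Hence, for some fixed $\sigma\in(0,1)$,
$$|W'|\le|W|-\sigma\min\{|W|,1\}\tag{7}$$
holds with slack. The same payout therefore gives (7) on a neighbourhood of $W$. Countably many such neighbourhoods cover $\mathbb R^N\setminus\{0\}$, so the choice can be made measurably.

Let $j_0=\lceil\sigma^{-1}\log(1/\varepsilon)\rceil$. If $|W|\le\sigma(j-j_0)$, then $j-j_0$ run-down steps give $|W|\le1$, and $j_0$ more give $|W|\le\varepsilon$.

Now start with the outcome $z$ and the payouts (5), which satisfy $|f-v^0|\le M$ for some $M$. With $j$ years remaining, continue in this way if
$$|W|+M\le\sigma(j-1-j_0).$$
At the first failure of this test, switch permanently to the run-down phase. At that moment either $W=0$ or, by the previous test, $|W|\le\sigma(j-j_0)$. Hence $|W(n_T)|\le\varepsilon$ on every path.

Apply Lemma 7(iii) to the process that never switches. The probability of switching with more than $L$ years remaining is at most
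$$\sum_{j>L}C\exp\big(\theta M-\theta\sigma(j-1-j_0)\big).$$
This is at most $\varepsilon$ for $L=C'\log(1/\varepsilon)$ and a suitable $C'$. ∎

If the terminal payments are dropped, markets still clear exactly. Each agent's plan is then within $2\varepsilon$ of optimal, in total over the remaining horizon, at every node.

## 6 Examples revisited

**Monopoly prices.** In Example 1 we have $H=\omega_2-(60+x)$. The gradient of $r(x^0)$ in $\omega$ never vanishes. Its quantile level set is an arc of a hyperbola along which $\omega_2$ varies, so Lemma 10 gives richness. Also
$$G=100-x^0+\mathbb E[\mu^0H(x^0)]=100-x^0>0.$$
Assumption 12 therefore holds.

For $x\in[x^0,76]$ the outcome is supported and interior. Since $x^0\le40$ and expected profit is a concave quadratic with its maximum at 70, we have $\mathbb E[r(x)]\ge\mathbb E[r(x^0)]>v^0$. By Theorem 13, every first-stage price between the one-year competitive price and 136 is sustainable. This includes the monopoly price of 130.

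In the corresponding equilibrium, the record of prices, releases and profits over $T$ years is identical to the monopolist's, except with probability at most $TCe^{-\kappa/(1-\beta)}$. The rejection probabilities of any test based on this record differ by no more than that amount between the two markets.

Section 3 showed that finite-horizon equilibrium is unique for any terminal payment. With no payment, the first-stage price never exceeds 100. With the payment of at most $\varepsilon$ from Theorem 14, the *unique* equilibrium charges 130 in all but $O(\log(1/\varepsilon))$ years, with probability at least $1-\varepsilon$.

**The example of Philpott, Ferris and Wets.** The effect also appears with ten scenarios and ordinary discount factors. This illustration relies on the rounded solutions in Tables 5 and 6 of [16]. We repeat that market annually with initial storage 10, counting the terminal value of water as income. The hydro generator is the only agent.

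Its one-year equilibrium value is 18.79. The risk-averse social plan is firmly supported by the probabilities $(0.28,0.08,\dots,0.08)$, which emphasize the driest scenario. Under that plan its profit is 21.92 in the driest scenario, at least 20.09 in every scenario, and 20.94 on average under these probabilities. Using the constant 18.79 and the social-plan profit as payouts, we get $Q\supseteq[18.80,20.08]$. By Theorem 8 the social dispatch is sustainable without any securities.

A simple equilibrium goes much of the way. Follow the social plan, except that whenever the driest scenario occurs under it, insert two years of the one-year equilibrium. The resulting drop $\Delta$ in continuation value solves
$$\Delta=(1+\beta)(20.94-18.79-0.28\beta\Delta).$$
The driest scenario is the generator's worst, as equilibrium requires, if $\beta\Delta\ge21.92-20.09$. This holds for all $\beta\ge0.7$. The market then follows the social plan in five years out of six on average.

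## 7 Conclusions

When risk markets are incomplete, a one-year equilibrium need not describe competition over many years, even if it is unique and the years are physically unconnected. Under Assumption 12, the only restriction that competition among patient agents places on the outcome of an early year is support by some probabilities in the risk sets. A regulator can test this by convex programming. A stricter benchmark needs a further hypothesis, such as complete risk markets or prices that ignore history.

Theorems 8 and 13 are asymptotic in $\beta$, and we have not optimized the constants. The equilibria reproduce a monopolist's observed record but need not deliver its risk-adjusted value, because agents give weight to corrections that are almost never seen. We have not studied how agents would come to hold these expectations.

## A Reservoirs that do not refill

We prove an analogue of Theorem 8(b) when water is carried between years. It assumes a uniformly nondegenerate continuation equilibrium, whose existence we do not establish.

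Nodes are now histories of independent stage shocks that have densities, and a year has $K\ge3$ stages. Agents apply (3) stage by stage, with discount factor $\beta$ per stage. Storage obeys
$$x_a(n)=x_a(n-)-u_a(n)+\omega_a(n),$$
where $n-$ is the predecessor of $n$, and $x_a$ and $u_a$ lie in compact intervals $\mathcal X_a$ and $\mathcal U_a$.

The price is $\pi(n)=p_n(\sum_ag_a(u_a(n)))$. The production functions $g_a$ are concave and $C^2$, and the inverse residual demands $p_n\ge0$ are uniformly bounded in $C^2$. Write $r_a=\pi g_a(u_a)$ for profit and $w_a=\pi g_a'(u_a)$ for the water value.

A feasible process is an equilibrium if there are one-step densities $\mu_a(n)$ in the risk sets and bounded values $V$ such that
$$\nu_a(n):=\beta\,\mathbb E[\mu_a(n)w_a(n+)]-w_a(n)\ \text{ lies in the normal cone to }\mathcal X_a\text{ at }x_a(n),\tag{8}$$
$$V_a(n)=r_a(n)+\beta F_a(V_a(n+)),\quad\text{with }\mu_a(n)\text{ a worst case for }V_a(n+).\tag{9}$$
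Indeed, concavity and (8) make the plan optimal in expectation under these densities. By (9) this expectation is its risk-adjusted value, while for any other plan the expectation is an upper bound.

Denote the nodes in the successive stages of a year by $m_1,m_2,\dots$, with $m_{K+1}$ beginning the next year. Call the year *$\gamma$-flexible* if the following hold on every history.

- The pairs $(V_a(n+),\beta w_a(n+))$ are rich with constant $\gamma$ at $n=m_1,m_2,m_3$.
- The quantities $x_a(m_2)$, $u_a(m_2)$ and $u_a(m_3)$ are at least $\gamma$ from their bounds.
- The Jacobian $G(m_2)$ of $\big(r_a(m_2)+\beta\mathbb E[\mu_a(m_2)r_a(m_3)]\big)_a$ in $x(m_2)$ has an inverse of norm at most $1/\gamma$. Here the densities and all other storage levels are held fixed.

**Theorem 15** *There are $\kappa>0$ and $\beta_0<1$, depending only on $\gamma$ and the market data, such that the following holds for $\beta\in[\beta_0,1)$ and $T\le\kappa/(1-\beta)$. Suppose a feasible process satisfies (8) at all nodes, with densities in the risk sets. Suppose that after year $T$ it satisfies (9) with bounded $V$ and is $\gamma$-flexible, and that the values $V$ at the start of year $T+1$ lie within $1/\gamma$ of one another. Then some equilibrium coincides with this process for the first $T$ years.*

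**Proof.** We construct new values $\hat V$, equal to $V+W$ at the start of each year after year $T$. Take $\beta\ge\frac12$ and a small $t>0$.

*Later years.* Let $\ell=W/|W|$, or any unit vector if $W=0$. Add $tG(m_2)^{-1}\ell$ to $x(m_2)$, leaving all other storage levels unchanged. Profits and water values change only at $m_2$ and $m_3$, by $O(t)$. Denote the new ones by $\tilde r$ and $\tilde w$.

Put $\tilde V=V$ at $m_4,\dots,m_{K+1}$. For $i=3,2,1$ in turn, apply Lemma 11 at $m_i$ to
$$X=\tilde V_a(m_{i+1}),\qquad H=\beta\tilde w_a(m_{i+1})-\tilde w_a(m_i)-\nu_a(m_i),$$
taking $X^0$ and $H^0$ to be the unperturbed quantities. This gives $y_a(m_{i+1})$ with $\ell_ay_a\le0$, and a worst case that satisfies (8) with the same $\nu_a(m_i)$. Set
$$\tilde V_a(m_i)=\tilde r_a(m_i)+\beta F_a\big(\tilde V_a(m_{i+1})+y_a(m_{i+1})\big).$$
Up to errors $O(t^2)$, the difference $\tilde V-V$ equals $\tilde r-r$ at $m_3$, $t\ell$ at $m_2$, and $\beta t\ell$ at $m_1$.

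Now put $\hat V=\tilde V+c$, where $c(m_1)=V(m_1)+W-\tilde V(m_1)$ and $c(m_{i+1})=c(m_i)/\beta+y(m_{i+1})$, with $y=0$ after $m_4$. By translation invariance, (8) and (9) hold throughout the year. The next value $W'$ satisfies $\beta^KW'=W-\varphi$, where
$$\varphi=\tilde V(m_1)-V(m_1)-\sum_{i=1}^3\beta^iy(m_{i+1}).$$
Fix $t$ small enough that $\ell\cdot\varphi\ge t/4$. Since $\varphi$ is uniformly bounded, Lemma 7(i) and (ii) apply with $\beta^K$ in place of $\beta$. For $\beta$ near one they show that the ball of radius $R=t/(8(1-\beta^K))$ is invariant.

*The first $T$ years.* Let $V^*$ be one of the values of $V$ at the start of year $T+1$. Set $\hat V=\beta^{KT}V^*$ at the root and $\hat V(n+)=(\hat V(n)-r(n))/\beta$. This is constant over the successors of $n$, so the given densities are worst cases and (9) holds. At the start of year $T+1$,
$$|W|\le1/\gamma+KT\beta^{-KT}\sup|r|.$$
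This is at most $R$ when $\kappa$ is small and $\beta$ is near one. Hence $\hat V$ is bounded.

*Measurability.* Since $H$ is scalar, the event $S$ in Lemma 11 can be specified explicitly. Double $\delta$, and choose $p=\pm1$ so that $p\,\mathbb E[\mu^0H]\le0$. Take
$$A^+=\{q<X^0\le q+\delta,\ pH^0\ge s+\gamma/2\},\qquad A^-=\{q-\delta\le X^0\le q,\ pH^0\le s\},$$
where $s$ is the first rational in a fixed list for which both events have probability at least $\gamma\delta$. Exchange growing parts of equal probability, ordered by the first coordinate of the shock, until $\mathbb E[\mu_SH]$ first vanishes. This happens by continuity and the estimate in Lemma 11. All these choices are measurable in the node. ∎
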